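# Solving the Moment Robust Least Squares Problem in $\tilde O(N^\omega+N^{7/3})$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares problem with $m$ equations and $n$ unknowns when the $N=m(n+1)$ data errors lie in a ball and their first two moments lie in a confidence region. The nominal mean is assumed to be interior to the ball. We show that the distributionally robust problem is solved to accuracy $\epsilon$ in $\tilde O(N^\omega+N^{7/3})$ real arithmetic operations. Here $\omega>2$ is any admissible exponent of matrix multiplication, and $\tilde O$ hides powers of the logarithms of $N$, $1/\epsilon$ and a condition bound. The best general bound for the semidefinite reformulation is about $N^{2\omega}+N^{4.5}$. We also show that an algorithm with exponent $c\ge2$, even for $n=2$, would count the triangles of a graph with exponent $c$.

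## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the least squares problem is

$$\min_x\|Ax-b\|^2. \tag{1.1}$$

Measured data carry errors $\xi_A$ and $\xi_b$, which we collect in the vector $\xi=[\mathrm{vec}(\xi_A);\xi_b]$ of dimension $N=m(n+1)$. El Ghaoui and Lebret [7] protect the fit against every error in the ball $\mathscr S_\rho=\{\xi:\|\xi\|\le\rho\}$. If estimates $\mu$ and $Q$ of the mean and covariance are also available, one may instead protect it against the distributions in

$$\mathscr P:=\left\{P:\ P(\mathscr S_\rho)=1,\ \ (\mathbb E_P[\xi]-\mu)^TQ^{-1}(\mathbb E_P[\xi]-\mu)\le\alpha,\ \ \mathbb E_P[(\xi-\mu)(\xi-\mu)^T]\preceq\beta Q\right\}. \tag{1.2}$$

This gives the moment robust least squares (MRLS) problem

$$r^*:=\min_{x\in\mathbb R^n}r(x),\qquad r(x):=\max_{P\in\mathscr P}\mathbb E_P\|(A+\xi_A)x-(b+\xi_b)\|^2. \tag{1.3}$$

Its input consists of $\Theta(N^2)$ numbers, most of them entries of $Q$.

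Ambiguity sets of the form (1.2) are due to Delage and Ye [6], whose algorithm needs a loss that is concave, or piecewise concave, in $\xi$. Mehrotra and Zhang [14] introduce (1.3) and prove that it is solvable in polynomial time although the loss is convex in $\xi$. They apply a cutting plane method to a dual problem with $\Theta(N^2)$ variables. Even with the method of Jiang et al. [11], the resulting bound is $\tilde O(N^6)$. The journal version of [14] adds a semidefinite reformulation, and such reformulations are now standard [12]. The program obtained from the S-lemma has $\Theta(N^2)$ variables and matrices of order $\Theta(N)$. The best bound we know for programs of this size is that of Huang et al. [9], namely $N^{2\omega}+N^{4.5}$ up to subpolynomial and logarithmic factors. The expense of moment models has also motivated approximations that reduce the dimension of $\xi$ [5].

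In this paper we keep the model (1.3) unchanged and solve it in

$$\tilde O\big(N^\omega+\min\{n,\sqrt m\}\,N^2\big)\ \le\ \tilde O\big(N^\omega+N^{7/3}\big) \tag{1.4}$$

arithmetic operations, under Assumption 1 below (Theorem 1). By [1] one may take $\omega=2.372$. With this value the exponent falls from $4.744$ to $2.372$, for every shape of $A$. We then show that instances with $n=2$ already count triangles in graphs with $N/3$ vertices (Theorem 2). So the term $N^\omega$ cannot be lowered without the same progress on triangle counting.

The algorithm has three ingredients:

1. an elimination of the matrix variable, which leaves a spectral function of a diagonal matrix plus a matrix of rank $m+2$;
2. a path following method whose number of steps is governed by the rank of the search directions, and only logarithmically by the order of the matrices;
3. an implementation of all Newton steps along the path from a single set of precomputed resolvents.

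**Assumption 1** *We have $\alpha\ge0$, $\beta>0$, $Q\succ0$ and $\|\mu\|<\rho$. A number $\kappa\ge2$ is given that bounds $\|A\|_F$, $\|b\|$, $\rho$, $\|\beta Q\|$, $\|(\beta Q)^{-1}\|$ and $1/(\rho-\|\mu\|)$.*

We count exact real operations $+,-,\times,/,\sqrt{\ }$ and comparisons. The number $\omega\in(2,3]$ is such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. The accuracy is $\epsilon\in(0,1)$, and $\tilde O$ hides a fixed power of $\log(N\kappa/\epsilon)$. A quantity is *moderate* if its absolute value is at most $(N\kappa/\epsilon)^c$ for an absolute constant $c$. A *tolerance* is a number in $(0,1)$ with a moderate reciprocal. We write $X\bullet Y=\mathrm{tr}(X^TY)$. For symmetric $H$,

$$\mathrm{tr}[H]_+=\max_{0\preceq X\preceq I}H\bullet X \tag{1.5}$$

is the sum of the positive eigenvalues. The known theorems that we use are stated in the Appendix.

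## 2 Reformulations of the MRLS

In this section we first express $r(x)$ through a moment matrix, and then remove that matrix by duality.

### 2.1 MRLS with a Moment Matrix

Let $\sigma>0$ be given by $\sigma^2=\epsilon/(64\kappa^2)$. Compute a Cholesky factorization $\beta Q=L_0L_0^T$, apply Theorem 4 to $L_0^TL_0$, and multiply $L_0$ on the right by the resulting orthogonal matrix. In $\tilde O(N^\omega)$ operations this gives a matrix $L$ and a diagonal matrix $\Lambda$ with

$$LL^T=\beta Q,\qquad\|L^TL-\Lambda\|\le\frac{\sigma^2}{N\kappa^2}. \tag{2.1}$$

Write $\xi=\mu+Lw$ and $\hat w=(\sigma,w)$. The coordinates of $\hat w$ are numbered $0,\dots,N$, and $e$ is the unit vector of coordinate $0$. The residual in (1.3) equals $G(x)^T\hat w$, where

$$G(x)=G_0+\sum_{i=1}^nx_iG_i\in\mathbb R^{(N+1)\times m}.$$

The matrices $G_i$ have moderate entries and are read off from $A,b,\mu,L$ in $O(N^2)$ operations. Moreover $\|\xi\|^2-\rho^2=\hat w^TC^\circ\hat w$, where

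$$C^\circ=\begin{pmatrix}(\|\mu\|^2-\rho^2)/\sigma^2&\mu^TL/\sigma\\L^T\mu/\sigma&L^TL\end{pmatrix}.$$

Let $C$ be $C^\circ$ with the block $L^TL$ replaced by $\Lambda$. Put $a=\min\{1,\sqrt{\alpha/\beta}\}$, and consider the matrices

$$X=\begin{pmatrix}\sigma^2&\sigma u^T\\\sigma u&W\end{pmatrix}\succeq0,\qquad\|u\|\le a. \tag{2.2}$$

Let $\mathcal X^\circ$ consist of those with $W\preceq I$ and $C^\circ\bullet X\le0$. Let $\mathcal X$ consist of those with $X\preceq I$ and $C\bullet X\le0$. Define

$$\bar r(x):=\max_{X\in\mathcal X}G(x)G(x)^T\bullet X.$$

**Lemma 1** *For every $x$ we have $(1-\sigma^2)r(x)\le\bar r(x)\le r(x)/(1-\sigma^2)$ and $r(x)\ge(1+\|x\|^2)/\kappa^2$. Also $r(0)\le4\kappa^2$.*

**Proof** If $P\in\mathscr P$, then $\mathbb E_P[\hat w\hat w^T]\in\mathcal X^\circ$; note that $uu^T\preceq W\preceq I$ forces $\|u\|\le1$. Conversely, let $X\in\mathcal X^\circ$. By Theorem 3, $X=\sum_jp_jp_j^T$ with $p_j\ne0$ and $p_j^TC^\circ p_j\le0$. Since $L^TL\succ0$, we have $e^Tp_j\neq0$. The distribution with mass $(e^Tp_j)^2/\sigma^2$ at $\hat w=\sigma p_j/(e^Tp_j)$ belongs to $\mathscr P$ and has moment matrix $X$. Hence $r(x)$ is the maximum of $GG^T\bullet X$ over $\mathcal X^\circ$.

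Let $X_0=\sigma^2ee^T$, so that $C\bullet X_0=C^\circ\bullet X_0\le-\kappa^{-2}$. Take $X$ in either of the two sets and put $X'=(1-\sigma^2)X+\sigma^2X_0$. By (2.1), $|(C-C^\circ)\bullet X|\le\sigma^2\kappa^{-2}$, so $C\bullet X'$ and $C^\circ\bullet X'$ are both nonpositive. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so $\|X'\|\le\sigma^2+(1-\sigma^2)=1$. Thus $X'$ lies in both sets, which proves the first claim.

Let $z=(x,-1)$. Add $\pm z^T/(\kappa\|z\|)$ to the first row of the error matrix corresponding to $\mu$, each sign with probability $1/2$. This distribution is in $\mathscr P$, and its expected loss is at least $\|z\|^2/\kappa^2$. Finally $r(0)\le(\|b\|+\rho)^2\le4\kappa^2$. ∎

### 2.2 MRLS without Matrix Variables

For $v\in\mathbb R^{N+1}$ let $\bar v=v-v_0e$. With $y=(x,v)$ and $\lambda\ge0$, define

$$H_1=G(x)G(x)^T-\lambda C-ev^T-ve^T,\qquad H_2=2\sigma a\,(e\bar v^T+\bar ve^T), \tag{2.3}$$

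$$f(y,\lambda):=2\sigma^2v_0+\frac\gamma2\|y\|^2+\mathrm{tr}[H_1]_++\mathrm{tr}[H_2]_+. \tag{2.4}$$

By (1.5), $f$ is jointly convex for $\gamma\ge0$.

**Proposition 1** *There is a tolerance $\gamma$ with the following property. If $(y,\lambda)$ minimizes $f$ over $\mathbb R^{n+N+1}\times[0,5\kappa^4]$ to within $\epsilon/4$, then $r(x)\le r^*+\epsilon$ and $|f(y,\lambda)-r^*|\le\epsilon/2$.*

**Proof** Let $\Phi$ be $f$ with $\gamma=0$. Since $\mathrm{tr}[H_2]_+=2\sigma a\|\bar v\|$,

$$\Phi=\max_{0\preceq X\preceq I}\left\{GG^T\bullet X-\lambda C\bullet X+2\sigma^2v_0+2\sigma a\|\bar v\|-2v^TXe\right\}. \tag{2.5}$$

The infimum of the expression in braces over $v$ and $\lambda\ge0$ is $GG^T\bullet X$ if $X\in\mathcal X$, and $-\infty$ otherwise. The set $\{0\preceq X\preceq I\}$ is compact, so the minimax theorem gives $\inf_{v,\lambda}\Phi=\bar r(x)$. In particular $\inf\Phi<5\kappa^2$ by Lemma 1.

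Taking $X=X_0$ in (2.5) gives $\Phi\ge\lambda/\kappa^2$. For $v\ne0$ put $t=\sigma^2(e-v/(2\|v\|))$ and $X=tt^T/t_0$. Then $Xe=t$ and $\mathrm{tr}X\le9\sigma^2/2\le1$, so (2.5) gives $\Phi\ge\sigma^2\|v\|-\lambda\|C\|$. Together with Lemma 1, these bounds show that on $\{\Phi\le5\kappa^2\}$ we have $\lambda\le5\kappa^4$ and $\|y\|\le B_0$, for a moderate $B_0\ge1$.

Put $\gamma=\epsilon/(8B_0^2)$ and $\bar r^*=\min\bar r$. The given point then satisfies

$$\bar r^*\le\bar r(x)\le f(y,\lambda)\le\bar r^*+\epsilon/16+\epsilon/4.$$

Lemma 1 gives $|\bar r^*-r^*|\le2\sigma^2r^*\le\epsilon/8$. Hence $|f(y,\lambda)-r^*|\le\epsilon/2$, and $r(x)\le(1+2\sigma^2)(r^*+\epsilon/2)\le r^*+\epsilon$. ∎

## 3 Path Following with Low Rank Directions

For fixed $\lambda$, minimizing (2.4) is a problem of the form

$$\min_y\ f(y):=q(y)+\mathrm{tr}[H(y)]_+,\qquad H(y)=G(y)G(y)^T+S(y). \tag{3.1}$$

We write $\dot H$ and $\dot G$ for derivatives in a direction $d$, and make the following assumption throughout this section.

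**Assumption 2** *The function $q$ is quadratic with Hessian $\gamma I\succ0$. The maps $G$ and $S$ are affine, and $S(y)$ is symmetric of order $p$. All dimensions, all coefficients and $1/\gamma$ are moderate. For every $y$ and $d$, the rank of $\dot H$ is at most $k$, where $k\ge1$.*

In our application $H=\mathrm{diag}(H_1,H_2)$ and $p=2N+2$. We may take $k=2m+4$. If $x$ is held fixed and only $v$ varies, we may take $k=4$.

### 3.1 A Self-Concordant Smoothing

For $\tau>0$ define

$$F_\tau(y):=\tau q(y)+\min_{Y\succ0,\ Y\succ H(y)}\left\{\tau\,\mathrm{tr}Y-\log\det Y-\log\det(Y-H(y))\right\}. \tag{3.2}$$

We also need the increasing function $\chi:\mathbb R\to(0,1)$ and its complement $\bar\chi=1-\chi$, where

$$\chi(s)=\frac12+\frac{s}{2(2+\sqrt{4+s^2})},\qquad\text{equivalently}\qquad s=\frac1{\bar\chi}-\frac1\chi. \tag{3.3}$$

**Lemma 2** *The function $F_\tau$ is self-concordant. Let $X=\chi(\tau H(y))$ and $g_\tau=\nabla F_\tau/\tau$. Let $h_i$ be the eigenvalues of $H(y)$, put $\chi_i=\chi(\tau h_i)$, and express $\dot H$ in an orthonormal eigenbasis of $H(y)$. Then*

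$$g_\tau(y)^Td=\nabla q(y)^Td+X\bullet\dot H, \tag{3.4}$$

$$d^T\nabla^2F_\tau(y)d=\tau\gamma\|d\|^2+2\tau X\bullet\dot G\dot G^T+\sum_{i,j}\left(\frac1{\tau^2\chi_i\chi_j}+\frac1{\tau^2\bar\chi_i\bar\chi_j}\right)^{-1}\dot H_{ij}^2. \tag{3.5}$$

*Moreover, for all $y'$,*

$$f(y')\ge f(y)+g_\tau(y)^T(y'-y)-p/\tau. \tag{3.6}$$

**Proof** Let $\mathcal F(y,Y)$ be the right side of (3.2) before minimization. It is self-concordant, because

$$\det(Y-H)=\det\begin{pmatrix}Y-S&G\\G^T&I\end{pmatrix}$$

and the block matrix is affine in $(y,Y)$. The optimality condition in $Y$ is $Y^{-1}+(Y-H)^{-1}=\tau I$. By (3.3), its solution $Y(y)$ satisfies $(Y-H)^{-1}=\tau X$.

Let $\hat d=(d,\dot Y)$. Differentiating the optimality condition shows that $D^2\mathcal F[\hat d,(0,\cdot)]=0$. Consequently the first three derivatives of $F_\tau$ along $d$ equal those of $\mathcal F$ along $\hat d$. This proves self-concordance and (3.4).

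By the Daleckii–Krein formula [3, Chapter V], the derivative of $\tau X$ is the entrywise product of $\dot H$ with the divided differences of $h\mapsto\tau\chi(\tau h)$. From (3.3),

$$\tau(h_i-h_j)=(\chi_i-\chi_j)\left(\frac1{\chi_i\chi_j}+\frac1{\bar\chi_i\bar\chi_j}\right).$$

Since $\ddot H=2\dot G\dot G^T$, we obtain (3.5).

Finally, (3.3) gives $s\bar\chi(s)\le1$ and $-s\chi(s)\le1$. Hence $X\bullet H(y)\ge\mathrm{tr}[H(y)]_+-p/\tau$. With $X$ fixed, $y'\mapsto q(y')+X\bullet H(y')$ is a convex minorant of $f$ whose gradient at $y$ is $g_\tau(y)$. This proves (3.6). ∎

### 3.2 The Number of Newton Steps

Let $\|d\|_{y,\tau}^2$ denote the quantity (3.5), and let

$$\delta_\tau(y)=\max\{\nabla F_\tau(y)^Td:\ \|d\|_{y,\tau}\le1\}$$

be the Newton decrement. The usual analysis of the barrier in (3.2) allows $\tau$ to grow by a factor $1+\Theta(1/\sqrt p)$ per step. The next lemma replaces $p$ by $k$.

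**Lemma 3** *For every $y$, $\tau>0$ and $\theta\ge1$,*

$$\delta_{\theta\tau}(y)\le\theta\left(\delta_\tau(y)+(\theta-1)\sqrt k\right).$$

**Proof** Put $\nu=\chi\bar\chi$. By (3.3), $s=(\chi^2-\bar\chi^2)/\nu$ and $\chi'(s)=\nu^2/(\chi^2+\bar\chi^2)$. Therefore

$$|s\chi'(s)|\le\nu(s). \tag{3.7}$$

This has two consequences. First, $\tau\chi(\tau h)$ and $\tau\bar\chi(\tau h)$ are nondecreasing in $\tau$. By (3.5), $\|d\|_{y,\tau}\le\|d\|_{y,\theta\tau}$. Second, $|s\nu'(s)|=|1-2\chi|\,|s\chi'(s)|\le\nu(s)$, so $\nu(ts)\le t\nu(s)$ for $t\ge1$. Integrating (3.7) gives

$$|\chi(\theta s)-\chi(s)|\le\int_1^\theta\nu(ts)\,\frac{dt}t\le(\theta-1)\nu(s).$$

Let $X'=\chi(\theta\tau H(y))$ and $\nu_i=\chi_i\bar\chi_i$. The matrix $Z$ with entries $\sqrt{\nu_i\nu_j}\,\dot H_{ij}$ has rank at most $k$. Thus its nuclear norm is at most $\sqrt k\|Z\|_F$, and

$$|(X'-X)\bullet\dot H|\le(\theta-1)\sum_i|Z_{ii}|\le(\theta-1)\sqrt k\,\|Z\|_F.$$

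The coefficient of $\dot H_{ij}^2$ in (3.5) equals $\tau^2\nu_i\nu_j/(\chi_i\chi_j+\bar\chi_i\bar\chi_j)$, which is at least $\tau^2\nu_i\nu_j$. Hence $\tau\|Z\|_F\le\|d\|_{y,\tau}$. By (3.4),

$$\nabla F_{\theta\tau}(y)^Td=\theta\,\nabla F_\tau(y)^Td+\theta\tau(X'-X)\bullet\dot H\le\theta\left(\delta_\tau(y)+(\theta-1)\sqrt k\right)\|d\|_{y,\theta\tau}.\qquad∎$$

**Proposition 2** *There is a moderate $B\ge1$ that bounds the norm of the minimizer of $f$ and has the following property. For every tolerance $\eta$, a sequence of $\tilde O(\sqrt k)$ Newton steps produces $y$ with*

$$\|y\|\le B,\qquad\|g_{\tau_1}(y)\|\le\eta,\qquad\text{where }\tau_1=p/\eta.$$

*In particular $f(y)\le\min f+(1+2B)\eta$. All steps are taken at points of norm at most $B$ and with $\tau\le\tau_1$. It suffices to know each gradient and Hessian to within a suitable tolerance.*

**Proof** Choose a moderate $K_0\ge\max\{1,\gamma\}$ that bounds the gradient of $q+X\bullet H$ at $0$ for all $0\preceq X\preceq I$. By strong convexity, the minimizers of $f$ and of every $F_\tau$ have norm at most $K_0/\gamma$. Put $\tau_0=\gamma/(16K_0^2)$ and $B=5K_0/\gamma$. Since $\nabla^2F_\tau\succeq\tau\gamma I$, we have $\delta_{\tau_0}(0)\le1/4$.

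Suppose $\tau_0\le\tau\le\tau_1$ and $\delta_\tau(y)\le1/4$. By Theorem 5(i), $y$ is within $(\tau_0\gamma)^{-1/2}$ of the minimizer of $F_\tau$, so $\|y\|\le B$. At all such points the gradient, the Hessian and its inverse have moderate norms, by (3.4) and (3.5).

By Theorem 5(ii), an exact Newton step multiplies the decrement by at most $4/9$. Sufficiently small errors in the gradient and Hessian change the step by at most a moderate multiple of those errors. By Theorem 5(iii), for any tolerance $\eta'\le1/72$ we can therefore ensure that the computed iterate $y^+$ satisfies

$$\delta_\tau(y^+)\le\tfrac49\delta_\tau(y)+\eta'\le\tfrac18. \tag{3.8}$$

After each step replace $\tau$ by $\min\{\tau_1,(1+1/(10\sqrt k))\tau\}$. By Lemma 3 the new decrement is at most $1.1\,(1/8+1/10)<1/4$. Starting from $y=0$ and $\tau=\tau_0$, we reach $\tau_1$ in $\tilde O(\sqrt k)$ steps. By (3.8), $\tilde O(1)$ further steps bring the decrement below $2\eta'$. For small enough $\eta'$ this gives $\|g_{\tau_1}(y)\|\le\eta$. The bound on $f(y)$ follows from (3.6). ∎

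**Remark.** Parametric families of self-concordant functions are due to Nesterov and Nemirovskii [17]. Zhao [21] and Mehrotra and Özevin [13] minimize a barrier over some of its variables to decompose stochastic programs. In those analyses the barrier parameter of the eliminated constraints enters the number of steps. In Lemma 3 it does not, because the eliminated variable is minimized exactly and every remaining direction has low rank. A related effect is known for the spectral norm cone, whose barrier parameter depends only on the smaller dimension of the matrix [17].

## 4 Upper and Lower Bounds for the MRLS

An eigenvalue decomposition at each Newton step would cost $\tilde O(\sqrt m\,N^\omega)$ in total. We first show how to avoid it, and then prove the two theorems.

### 4.1 The Cost of a Newton Step

We replace $\chi(\tau h)$ by a rational function of $h$ whose poles do not depend on $\tau$.

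**Lemma 4** *Let $\bar h,\tau_1\ge1$ be moderate and let $\eta$ be a tolerance. In $\tilde O(1)$ operations one can find $\tilde O(1)$ points $s_j\in\mathbb C\setminus[-\bar h,\bar h]$ and weights $c_j\in\mathbb C$ such that, for every $\tau\in(0,\tau_1]$, the function*

$$h\mapsto\sum_j\frac{c_j\,\chi(\tau s_j)}{s_j-h} \tag{4.1}$$

*is real on $[-\bar h,\bar h]$ and approximates $h\mapsto\chi(\tau h)$ there to within $\eta$, together with its first derivative.*

**Proof** With the principal square root, $\chi$ is holomorphic outside the cuts $\{it:t\in\mathbb R,\ |t|\ge2\}$. If $z=\sqrt{4+s^2}$, then $\mathrm{Re}\,z>0$ and $(2\chi-1)^2=(z-2)/(z+2)$. Hence $|\chi|\le1$.

Let $\Gamma$ be the boundary of the polygon

$$\{s:\ |\mathrm{Re}\,s|\le2\bar h,\ \ |\mathrm{Im}\,s|\le1/\tau_1+|\mathrm{Re}\,s|\}.$$

Every $s\in\Gamma$ has $|s|\ge1/\tau_1$. Its distance from $[-\bar h,\bar h]$ and from the cuts of $\chi(\tau\,\cdot)$ is at least $|s|/5$. By Cauchy's formula, $\chi(\tau h)$ and its derivative in $h$ equal

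$$\frac1{2\pi i}\oint_\Gamma\frac{\chi(\tau s)}{(s-h)^l}\,ds,\qquad l=1,2.$$

Divide $\Gamma$, symmetrically under conjugation, into $O(\log(2\bar h\tau_1))$ segments, so that a segment with midpoint $s$ has length at most $|s|/100$. On the disc of radius $|s|/10$ about $s$, both integrands are holomorphic and bounded by $(10\tau_1)^2$. By Hermite's remainder formula, interpolation at $t$ equally spaced points of the segment has error $O(9^{-t}\tau_1^2)$ on the segment. Integrating the interpolants, with $t=O(\log(2\bar h\tau_1/\eta))$, gives the nodes and weights. ∎

**Lemma 5** *Fix $\lambda\in[0,5\kappa^4]$ and apply the method of Proposition 2 to (2.4).*

1. *If $x$ and $v$ both vary, then after $\tilde O(N^\omega)$ operations of preprocessing each step costs $\tilde O(N^2+N(m+n)^{\omega-1})$ operations.*
2. *If $x$ is fixed and has moderate norm, then each step costs $\tilde O(N^2+Nm^{\omega-1})$ operations, with no such preprocessing.*

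*In both cases, at the cost of one step, the final value of $f$ can be computed to within $2\eta$, and $g_{\tau_1}$, including its $x$-part, to within $\eta$.*

**Proof** Put $\hat\Lambda=\mathrm{diag}(0,\Lambda)$. Let $\bar h$ be a moderate bound on $\|\lambda\hat\Lambda\|$ and on $\|H\|$ over the ball that contains the iterates. Use (4.1) in place of $\chi(\tau h)$ in (3.4), and in the derivative of (3.4). Divided differences are bounded by first derivatives. So the errors in the gradient and Hessian are at most a moderate multiple of the tolerance chosen in Lemma 4, and can be made as small as Proposition 2 requires.

Apart from the terms coming from $q$, the approximate gradient and Hessian are known linear combinations, over the $\tilde O(1)$ nodes $s$, of the forms

$$\mathrm{tr}(R\dot H),\qquad\mathrm{tr}(R\dot HR\dot H')+2\,\mathrm{tr}(\dot G^TR\dot G'),\qquad\text{where }R=(sI-H)^{-1}. \tag{4.2}$$

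The primes refer to a second direction. We treat one node and the block $H_1$. The block $H_2$ is the special case in which $G$ and $C$ are absent and $v$ is multiplied by a diagonal matrix.

*The resolvent.* We can write $C=\hat\Lambda+ec^T+ce^T$ for a vector $c$. Then $H_1=-\lambda\hat\Lambda+VJV^T$, where

$$V=[\,G(x),\ e,\ v+\lambda c\,],\qquad J=\mathrm{diag}\left(I_m,\begin{pmatrix}0&-1\\-1&0\end{pmatrix}\right)=J^{-1}.$$

The matrix $\Delta=(sI+\lambda\hat\Lambda)^{-1}$ is diagonal and is the same in all steps. By the Woodbury identity,

$$R=\Delta+\Delta VKV^T\Delta,\qquad K=(J-V^T\Delta V)^{-1}. \tag{4.3}$$

The inverse $K$ exists because $sI-H_1$ is invertible. Forming $G=G(x)$ costs $O(N^2)$. Forming $K$, $\Delta VK$, $RG$, $T:=G^TRG$ and $\mathrm{tr}R$ costs $O(Nm^{\omega-1})$. Afterwards, multiplying a vector by $R$ costs $O(Nm)$.

*Gradient and value.* The first form in (4.2) has $v$-part $-2Re$ and $x_i$-component $2\,\mathrm{tr}(G_i^TRG)$. These cost $O(nNm)=O(N^2)$ in total. At the final point, $X\bullet H$ is within $p/\tau_1=\eta$ of $\mathrm{tr}[H]_+$. It is approximated through (4.1) and the identity $\mathrm{tr}(RH_1)=s\,\mathrm{tr}R-(N+1)$.

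*The $(v,v)$ block.* On directions in $v$, the second form in (4.2) has the matrix

$$2(e^TRe)R+2(Re)(Re)^T.$$

By (4.3), this is a diagonal matrix plus an explicitly factored matrix of rank at most $m+3$. No other block is needed in case 2.

*The $(v,x)$ block.* Its $i$th column is $-2R(G_iG^T+GG_i^T)Re$, which costs $O(Nm)$. The whole block costs $O(N^2)$.

*The $(x,x)$ block.* In the preprocessing we compute $P_{il}=G_i^T\Delta G_l$ for $0\le i,l\le n$. This is one product of matrices of order at most $N+1$ for each node. In a step, the matrices

$$G^T\Delta G_i=P_{0i}+\sum_lx_lP_{li},\qquad i=1,\dots,n,$$

then cost $O(n^2m^2)$ in total. So all the matrices $E_i:=V^T\Delta G_i$ are available in $O(N^2)$ operations. By (4.3), $U_i:=G^TRG_i$ consists of the first $m$ rows of $(I+V^T\Delta VK)E_i$, and $G_i^TRG_l=P_{il}+E_i^TKE_l$. Expanding (4.2) with $\dot H=G_iG^T+GG_i^T$, and using $R^T=R$, shows that the $(i,l)$ entry of the block is

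$$2\,\mathrm{tr}(U_iU_l)+2\,\mathrm{tr}\big((I+T)(P_{il}+E_i^TKE_l)\big).$$

We form all $U_i$, $E_i(I+T)$ and $KE_i$ in $O(nm^\omega)=O(Nm^{\omega-1})$ operations. Each entry then costs $O(m^2)$, and the block costs $O(N^2)$.

*The Newton system.* Sum over the nodes and both blocks. The approximate Hessian is positive definite, has order $O(N)$, and is a diagonal matrix plus a product of two explicit factors with inner dimension $t$. Here $t=\tilde O(m)$ in case 2. In case 1 we include the $n$ rows and $n$ columns of $x$ in the factors, and $t=\tilde O(m+n)$. Since the matrix is nonsingular, the diagonal part has at most $t$ zero entries. Replace them by ones and compensate in the factors. The Woodbury identity now solves the system in $O(Nt^{\omega-1}+t^\omega)$ operations. As $m+n\le N$, the stated bounds follow. ∎

**Remark.** Evaluating a matrix function by quadrature of its Cauchy integral is standard [8], and Beckermann et al. [2] study the change of a matrix function under a low rank update. The point needed here is that one set of poles serves the whole path, so that the products $P_{il}$ are computed only once for each $\lambda$.

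### 4.2 The Upper Bound

**Theorem 1** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. A deterministic algorithm finds $\hat x\in\mathbb R^n$ and $\hat r\in\mathbb R$ with*

$$r(\hat x)\le r^*+\epsilon,\qquad|\hat r-r^*|\le\epsilon$$

*in at most*

$$\big(N^\omega+\min\{n,\sqrt m\}\,N^2\big)\,\log^{O(1)}(N\kappa/\epsilon)$$

*arithmetic operations. This is $\tilde O(N^\omega+N^{7/3})$ for all $m$ and $n$.*

**Proof** We first fix $\lambda\in[0,5\kappa^4]$. We show that, for any given tolerance, an approximate minimizer of $f(\cdot,\lambda)$ and its value can be found to that tolerance within the stated bound.

*Case $m\le n^2$.* Apply Proposition 2 with $k=2m+4$. By Lemma 5 the cost is

$$\tilde O\big(N^\omega+\sqrt m\,N^2+\sqrt m\,Nm^{\omega-1}+\sqrt m\,Nn^{\omega-1}\big).$$

We have $\sqrt m\le n\le n^{\omega-1}$ and $\sqrt m\le m^{\omega-1}$. So each of the last two terms is at most $N(mn)^{\omega-1}\le N^\omega$.

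*Case $m>n^2$.* Let $(x^*,v^*)$ minimize $f(\cdot,\lambda)$, and let $B$ be the bound on its norm from Proposition 2. Run the cutting plane method of Theorem 6 in the cube $[-2B,2B]^n$, with a tolerance $\eta$.

At a query point $x^j$, fix $x=x^j$ and apply Proposition 2 with $k=4$. In $\tilde O(1)$ steps we obtain $v^j$ such that the $v$-part of $g_{\tau_1}(x^j,v^j)$ has norm at most $\eta$. The norm of $v^j$ has a moderate bound that is independent of $j$ and $\eta$. Return the computed $x$-part $d^j$ of $g_{\tau_1}(x^j,v^j)$. By (3.6), for every $x$ in the cube,

$$f((x,v^*),\lambda)\ge f((x^j,v^j),\lambda)+(d^j)^T(x-x^j)-K_1\eta, \tag{4.4}$$

where $K_1$ is moderate and independent of $\eta$.

If some $d^j=0$, stop and use (4.4) with $x=x^*$. Otherwise, after $\tilde O(n)$ queries, there are an index $j$ and a point $x$ with $\|x-x^*\|\le\eta$ such that $(d^j)^T(x-x^j)>0$. The left side of (4.4) has a moderate Lipschitz constant on the cube. In either case, the query with the smallest computed value is therefore optimal up to a moderate multiple of $\eta$, and the multiplier is independent of $\eta$. By Lemma 5 the cost is

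$$\tilde O\big(n(N^2+Nm^{\omega-1})+n^4\big)\le\tilde O(nN^2+N^\omega).$$

*The search over $\lambda$.* The function $\varphi(\lambda)=\min_yf(y,\lambda)$ is convex, with the moderate Lipschitz constant $(N+1)\|C\|$. Start with $[0,5\kappa^4]$. Evaluate $\varphi$ to within $\eta$ at the two points that trisect the current interval, and discard the outer third next to the larger computed value. By convexity, this raises the minimum over the interval by at most $2\eta$. With a small enough tolerance $\eta$, $\tilde O(1)$ rounds give a point $(y,\lambda)$ that is optimal to within $\epsilon/4$, together with its value to within $\epsilon/2$. Proposition 1 then gives $\hat x$ and $\hat r$.

The preparation (2.1) costs $\tilde O(N^\omega)$. Finally, $\min\{n,\sqrt m\}^3\le nm\le N$. ∎

**Remark.** Theorem 1 sharpens Proposition 2 in the preprint version of [14]. There the matrix multiplier of the covariance constraint is a decision variable, and every cut requires a trust region subproblem. Here the multiplier is never formed, and cuts are made only in the $n$ variables $x$. Faster linear algebra alone would not give (1.4) from the standard interior point analysis. Even if a step for the semidefinite reformulation cost one matrix product, that analysis would give $\tilde O(N^{\omega+1/2})$.

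### 4.3 A Reduction from Triangle Counting

The following theorem applies even to algorithms that return only $\hat x$.

**Theorem 2** *Let $c\ge2$. Suppose that, under Assumption 1, an $\epsilon$-optimal solution of (1.3) can be found in $\tilde O(N^c)$ arithmetic operations whenever $n=2$, $\mu=0$, $\alpha=0$ and $\beta=1$. Then the triangles of a graph with $m$ vertices can be counted in $m^c\log^{O(1)}m$ arithmetic operations.*

**Proof** We may assume that $m$ is large. Let $Z$ be the adjacency matrix. Put $M=\frac12I+m^{-5}Z$, $\zeta=m^{-37}$ and $\epsilon=m^{-36}$. Write $\xi=(\xi_1,\xi_2,\xi_b)$ with blocks in $\mathbb R^m$, let $e_1,e_2$ be the first two unit vectors of $\mathbb R^m$, and set

$$A=[\zeta^{-1}e_1,\ e_2],\qquad b=e_2,\qquad\rho=\sqrt m,\qquad Q=\begin{pmatrix}I&M&0\\M&I&0\\0&0&\zeta^2I\end{pmatrix}.$$

The instance is built in $O(m^2)$ operations. It has $N=3m$ and satisfies Assumption 1 with $\kappa=m^{O(1)}$.

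We claim that

$$\psi:=\max_{P\in\mathscr P}\mathbb E_P\|\xi_2\|^2=\frac12\left(m+\mathrm{tr}\sqrt{I-M^2}\right). \tag{4.5}$$

Express $\xi_1$ and $\xi_2$ in an orthonormal eigenbasis of $M$, with eigenvalues $t_i\in(0,1)$. The second moment matrix $W_i$ of the $i$th pair of coordinates satisfies

$$0\preceq W_i\preceq Q_i:=\begin{pmatrix}1&t_i\\t_i&1\end{pmatrix}.$$

The matrix $Q_i^{1/2}\mathrm{diag}(-1,1)Q_i^{1/2}$ has trace zero and determinant $t_i^2-1$. By (1.5), it follows that

$$\mathbb E\|\xi_2\|^2-\mathbb E\|\xi_1\|^2\le\sum_i\sqrt{1-t_i^2}.$$

Adding $\mathbb E\|\xi_1\|^2+\mathbb E\|\xi_2\|^2\le m$ gives the upper bound in (4.5).

For the lower bound, choose $\phi_i\in(0,\pi/4)$ with $\sin2\phi_i=t_i$, and let $w_i=(\sin\phi_i,\cos\phi_i)$. Then $Q_i-w_iw_i^T$ is the outer product of $(\cos\phi_i,\sin\phi_i)$ with itself, so $w_iw_i^T\preceq Q_i$. Place $w_i$ in the $i$th pair of coordinates, with zeros elsewhere. The uniform distribution on the $2m$ points $\pm\sqrt m\,w_i$ lies in $\mathscr P$ and attains (4.5).

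All distributions in $\mathscr P$ have mean zero, so

$$r(x)=\zeta^{-2}x_1^2+(x_2-1)^2+\max_{P\in\mathscr P}\mathbb E_P\|x_1\xi_1+x_2\xi_2-\xi_b\|^2.$$

Since $r(0)\le2$, every $\epsilon$-optimal point satisfies $|x_1|\le2\zeta$ and $|x_2|\le3$. On this rectangle the $L^2(P)$ norm of $x_1\xi_1-\xi_b$ is at most $3\zeta\sqrt m$. Since $\psi\le m$, it follows that

$$r(x)=\zeta^{-2}x_1^2+\frac\psi{1+\psi}+(1+\psi)\left(x_2-\frac1{1+\psi}\right)^2+O(\zeta m).$$

An $\epsilon$-optimal point therefore has $x_2=1/(1+\psi)+O(m^{-18})$. It determines $\psi$ to within $O(m^{-16})$.

Let $g(t)=\sqrt{1-t^2}$, and let the graph have $n_E$ edges and $n_T$ triangles. We have $\mathrm{tr}Z=0$, $\mathrm{tr}Z^2=2n_E$, $\mathrm{tr}Z^3=6n_T$ and $\mathrm{tr}Z^4\le m^4$. Taylor's formula gives

$$2\psi-m=m\,g(\tfrac12)+m^{-10}g''(\tfrac12)\,n_E+m^{-15}g'''(\tfrac12)\,n_T+O(m^{-16}).$$

Since $g'''(\frac12)\ne0$, we recover $n_T$ to within $O(1/m)$, and hence exactly. ∎

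**Remark.** The idea of extracting $\mathrm{tr}Z^3$ from the Taylor expansion of a spectral sum is taken from Musco et al. [15]. The new step is (4.5), which makes such a sum the value of a moment problem. Triangles can be counted by matrix multiplication [10], and we know of no algorithm with a smaller exponent for dense graphs. For $n=2$ the bound of Theorem 1 is $\tilde O(N^\omega)$ for every admissible $\omega$, so the two theorems match in this conditional sense.

## 5 Concluding Remarks

We have shown that, when the nominal mean is interior to the support ball, the MRLS problem can be solved in $\tilde O(N^\omega+N^{7/3})$ arithmetic operations. If $\min\{n,\sqrt m\}\le N^{\omega-2}$, the bound is $\tilde O(N^\omega)$, which up to logarithmic factors is the bound for factoring the covariance matrix once. This condition holds for all shapes when $\omega\ge7/3$, and for every $\omega>2$ when $n$ is fixed and $m$ is large. An exponent below that of matrix multiplication would carry over to triangle counting. We do not know whether the second term of (1.4) can be removed. Our bounds count exact real operations, and we have not analyzed the algorithm in finite precision.

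## 6 Appendix

We state here the published results on which the proofs depend.

**Theorem 3 (Sturm and Zhang [19])** *Let $X\succeq0$ have rank $t$, and let $C$ be symmetric with $C\bullet X\le0$. Then $X=\sum_{j=1}^tp_jp_j^T$ with $p_j^TCp_j\le0$ for every $j$.*

Inverses and triangular factorizations of matrices of order $N$ cost $O(N^\omega)$ operations [4]. For eigenvalue decompositions we use the following.

**Theorem 4 (Sobczyk [18])** *Given a real symmetric matrix $S$ of order $N$ and $\eta\in(0,1/2)$, a deterministic algorithm finds an orthogonal $U$ and a diagonal $\Lambda$ with $\|U^TSU-\Lambda\|\le\eta\|S\|$, in $O(N^\omega\log N)+N^2\log^{O(1)}(N/\eta)$ operations.*

The algorithm in [18] returns a matrix $\tilde U$ that is orthogonal up to a prescribed error. The form above follows by running it with accuracy a small constant times $\eta/N$ and taking $U=\tilde UT^{-1}$, where $T^TT=\tilde U^T\tilde U$ is the Cholesky factorization.

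A convex function $F$ is self-concordant if $|D^3F[d,d,d]|\le2(D^2F[d,d])^{3/2}$ at all points and for all $d$.

**Theorem 5 (Nesterov and Nemirovskii [17]; see [16, Section 4.1])** *Let $F$ be self-concordant on a Euclidean space, with positive definite Hessian, local norm $\|\cdot\|_y$ and Newton decrement $\delta(y)$. Suppose that $\delta=\delta(y)<1$. Then:*

(i) *$F$ has a minimizer $y_F$, and $\|y-y_F\|_y\le\delta/(1-\delta)$;*

(ii) *the decrement after a full Newton step is at most $\delta^2/(1-\delta)^2$;*

(iii) *if $t=\|d\|_y<1$, then $\delta(y+d)\le\delta/(1-t)+t/(1-t)^2$.*

Part (iii) follows by integrating along the segment the standard bounds $(1-t)^2\nabla^2F(y)\preceq\nabla^2F(y+d)\preceq(1-t)^{-2}\nabla^2F(y)$.

**Theorem 6 (Vaidya [20])** *Let $B\ge1>\eta>0$. There is a deterministic method that chooses points $x^1,x^2,\dots$ in the cube $[-B,B]^n$, receives a nonzero vector $d^j$ after each choice, and has the following guarantee. After $O(n\log(2nB/\eta))$ points and $O(n^4\log(2nB/\eta))$ further operations, the set*

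$$\{x\in[-B,B]^n:\ (d^j)^T(x-x^j)\le0\text{ for all }j\}$$

*contains no ball of radius $\eta$.*

In this statement, any query of the original method that falls outside the cube is answered internally with a violated facet of the cube.
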